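# Bundle Methods for Convex Minimization without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the proximal bundle method, with nonsummable step sizes and the usual rules for discarding and aggregating cuts, minimizes every everywhere finite closed convex function on a Hilbert space. No bound on the subgradients is assumed. In finite dimension, if cuts are selected but not aggregated, it is enough that the function be finite on the closed convex feasible set. The same holds for Kelley's method on a compact set, with ties broken by least norm. We also give a diagonal version for increasing approximations. Three counterexamples delimit these results. One shows that finiteness does not suffice under the abstract axioms of Correa and Lemaréchal alone.

**Keywords:** Convex minimization, bundle method, cutting plane method, unbounded subgradients, aggregation, diagonalization.

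## 1. Introduction

Bundle methods ([5, 8, 10]) approximate a proximal point by a sequence of null steps. The classical proof that these steps succeed bounds the model error by the norm of a subgradient times the distance between two trial points. The distance tends to zero, and the subgradients are bounded by hypothesis. Such a bound is automatic for a finite convex function on $\mathbb R^d$. The analyses of [6, 11, 12] are finite dimensional and work under Lipschitz, Hölder or piecewise smoothness assumptions. In a Hilbert space, the closest result is Proposition 3.2 of Bahraoui [1], which follows Correa and Lemaréchal [5] and assumes Lipschitz continuity on bounded sets. Theorem 4.2(i) of [1] is stated for every everywhere finite function, but its proof relies on that proposition.

The missing bound is a real restriction in two situations. First, every infinite dimensional Hilbert space carries continuous convex functions which are unbounded on a ball [4]. Examples on $\ell^2$ are the external and exponential penalties
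$$\sum_j j^2\max\{u_j-1,0\}^2,\qquad \sum_j \exp\big(j(u_j-1)/r\big).$$
Another is $\int_\Omega e^{u^2}$ on $H^1_0(\Omega)$, for a bounded planar domain $\Omega$ [13]. Second, in any dimension, subgradients may be unbounded when the feasible set $C$ meets the boundary of the domain of $f$. This occurs for value functions in decomposition methods, where a bound on the multipliers is a classical assumption [7].

We show that the null steps converge without such a bound in three cases:

- $f$ is continuous at the points of $C$, and the new model is obtained from the old model and the new cut by any discarding or aggregation that preserves the standard lower bounds.
- $f$ is everywhere finite, there is no constraint, and the models are selected, subject to the same lower bounds, from all past cuts and aggregate linearizations.
- The dimension is finite, $f$ is merely finite on $C$, and the models are selected in this way from past cuts only.

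The idea is that cuts whose slopes tend to infinity disappear near every point of continuity. Each of the three rules turns this fact into a contradiction, by a different argument. To our knowledge these results are new. They are qualitative, and we claim no complexity bound.

Section 2 contains the main theorem. Section 3 applies it to the general bundle method and to a diagonal version, and section 4 treats Kelley's method. Section 5 gives the counterexamples. In particular, Theorem 4.2(i) of [1] is false as stated, but it is true for all the concrete methods listed in [1].

## 2. Approximation of the Proximal Point

Let $X$ be a real Hilbert space, $f$ a proper closed convex function on $X$, and $C\subset\operatorname{dom}f$ a nonempty closed convex set. Recall that $f$ is continuous on the interior of its domain [3]. We write $B(z,\rho)$ for a closed ball.

A *cut* is a continuous affine function $c\le f$ on $X$. It is *exact* at $y$ if $c(y)=f(y)$. A *model* is a lower semicontinuous convex function $\varphi:C\to\mathbb R$ with $\varphi\le f$. Inequalities involving models are understood on $C$.

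Fix $x\in X$ and $\lambda>0$, and set $q:=\frac1{2\lambda}\|\cdot-x\|^2$. Let $\bar y$ be the minimizer of $f+q$ on $C$ and $\bar v$ the minimal value. We study the following algorithm.

> Start with a model $\varphi^0$ and a finite, possibly empty, stock of cuts $c_{-p},\dots,c_{-1}$. For $k=0,1,\dots$
>
> compute the minimizer $y_k$ and the minimal value $v_k$ of $\varphi^k+q$ on $C$,
>
> set $l_k:=\varphi^k(y_k)+\lambda^{-1}\langle x-y_k,\cdot-y_k\rangle$,
>
> choose a cut $c_k$,
>
> choose a model $\varphi^{k+1}\ge\max\{l_k,c_k\}$.

We denote by $g_k$ the slope of $c_k$, and we set
$$\alpha_k:=c_k(y_k)-\varphi^k(y_k).$$
We say that the algorithm *stalls* if $\liminf\alpha_k>0$. When $C=X$ and $c_k$ is exact at $y_k$, this is the algorithm of [5] and [1, section 3]. For the moment, the cuts are arbitrary.

**Example 2.1.** Consider the condition
$$\varphi^{k+1}\le\max\{\varphi^k,c_k\}.\tag{1}$$
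It holds for the full model $\max\{\varphi^k,c_k\}$ and for the two-piece model $\max\{l_k,c_k\}$. More generally, it holds whenever the pieces of $\varphi^{k+1}$ are convex combinations of $c_k$, $l_k$ and pieces of $\varphi^k$. It may fail if a discarded cut is recalled, as Example 3.1(c) of [1] allows.

We need two lemmas.

**Lemma 2.2.** *Let $A$ be a closed affine subspace, $z\in A$, and $P$ the orthogonal projector onto $A-A$. If $f\le K$ on $A\cap B(z,2\rho)$, then every cut $c$ with slope $g$ satisfies*
$$c\le K-\rho\|Pg\|\quad\text{on }A\cap B(z,\rho).$$

*Proof.* This is clear if $Pg=0$. Otherwise use $c\le f$ at $y+\rho Pg/\|Pg\|$, for $y\in A\cap B(z,\rho)$. □

**Lemma 2.3.** *The following properties hold.*

*(i). $\{v_k\}$ increases to a limit $v_\infty\le\bar v$, and $\|y_k-\bar y\|^2\le2\lambda(\bar v-v_k)$. The sequences $\{y_k\}$ and $\{\varphi^k(y_k)\}$ are bounded.*

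*(ii). If the algorithm stalls, then $v_k<v_\infty$ for all $k$, and $\|Pg_k\|\to+\infty$, where $P$ is the orthogonal projector onto the closed span of $C-C$.*

*(iii). If the algorithm stalls and $f$ is continuous at $z\in C$, then $c_k\to-\infty$ uniformly near $z$, and $z$ is not a strong cluster point of $\{y_k\}$.*

*Proof.* (i). This part is classical [5]. By strong convexity,
$$l_k+q=v_k+\frac1{2\lambda}\|\cdot-y_k\|^2\le\varphi^k+q\le f+q\quad\text{on }C.\tag{2}$$
Since $l_k\le\varphi^{k+1}$, we also have
$$v_{k+1}\ge v_k+\frac1{2\lambda}\|y_{k+1}-y_k\|^2.\tag{3}$$
The assertions follow from (3) and from (2) at $\bar y$.

(ii). By (3), $y_{k+1}-y_k\to0$. As $\varphi^k(y_k)=v_k-q(y_k)$, we get $\varphi^{k+1}(y_{k+1})-\varphi^k(y_k)\to0$. Hence $c_k\le\varphi^{k+1}$ gives
$$\alpha_k\le\|Pg_k\|\,\|y_{k+1}-y_k\|+o(1).$$
In a stall, therefore, $\|Pg_k\|\to+\infty$ and $y_{k+1}\ne y_k$ for large $k$. By (3), $\{v_k\}$ is eventually strictly increasing.

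(iii). The first assertion follows from (ii) and Lemma 2.2 with $A=X$. The second follows from the first, because $c_k(y_k)=\varphi^k(y_k)+\alpha_k$ is bounded below. □

**Theorem 2.4.** *Assume one of the following.*

*(A). $f$ is continuous at every point of $C$, and (1) holds for all $k$.*

*(B). $C=\operatorname{dom}f=X$, and each $\varphi^k$ is the maximum of some of the functions $c_i$ $(-p\le i<k)$ and $l_j$ $(0\le j<k)$.*

*(C). $X$ has finite dimension $d$, and each $\varphi^k$ is the maximum of some of the cuts $c_i$ $(-p\le i<k)$.*

*Then $\liminf_{k\to+\infty}\alpha_k\le0$.*

*Proof.* Suppose that the algorithm stalls.

**Case (A).** Set $\Phi^k:=\varphi^k+q$. The inequality $\varphi^k\ge v_0-q$ bounds the models below on bounded sets, uniformly in $k$. By Lemma 2.3(iii) and (1), each $z\in C$ therefore admits $\rho>0$ and $k_0$ such that
$$\Phi^{k+1}\le\Phi^k\quad\text{on }C\cap B(z,\rho),\qquad k\ge k_0.\tag{4}$$
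So $\Phi^k$ converges pointwise on $C$ to a finite function $\Phi\ge v_0$, which satisfies
$$\Phi\Big(\frac{y+y'}2\Big)\le\frac{\Phi(y)+\Phi(y')}2-\frac1{8\lambda}\|y-y'\|^2 .$$
It follows that all minimizing sequences of $\Phi$ converge strongly to one and the same point $z\in C$. This does not require $\Phi$ to be lower semicontinuous.

Apply (4) at this point $z$. Let $U:=C\cap B(z,\rho)$, and let $z_k$ minimize $\Phi^k$ on $U$. For $k\ge k_0$ and $y\in U$,
$$\Phi(z_k)\le\Phi^k(z_k)\le\Phi^k(y).$$
Hence $\limsup\Phi(z_k)\le\inf_U\Phi=\inf_C\Phi$, and so $z_k\to z$. For large $k$, the point $z_k$ is thus interior to the ball. It is then a local, hence global, minimizer of $\Phi^k$ on $C$. This gives $y_k=z_k\to z$, contrary to Lemma 2.3(iii).

**Case (B).** We construct a compact set containing all the $y_k$. After translating and multiplying the functions by $\lambda$, we may take $x=0$ and $\lambda=1$. Choose $R,K>0$ with $\|y_k\|\le R$ and $\varphi^k(y_k)\ge-K$ for all $k$. We know that $\|g_i\|\to+\infty$. For large $i$, set $u_i:=g_i/\|g_i\|$.

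For large $i$ we have $c_i(y_i)\ge-K$, so that for every $y\in X$
$$f(y)\ge c_i(y)\ge-K+\|g_i\|\big(\langle u_i,y\rangle-R\big).$$
Since $f(y)$ is finite, $\limsup\langle u_i,y\rangle\le R$. Applying this to all multiples of $y$ shows that $u_i\to0$ weakly.

Next, Lemma 2.2 gives $c_i(0)\le K'-\rho\|g_i\|$ for some $K'$ and $\rho>0$. Put $\sigma:=\rho/2$. As $\langle g_i,y_k\rangle=c_i(y_k)-c_i(0)$, there is $i_1$ such that, for all $k$,
$$i>i_1,\quad c_i(y_k)=\varphi^k(y_k)\quad\Longrightarrow\quad\langle u_i,y_k\rangle\ge\sigma.\tag{5}$$

We now use a gliding hump construction. Let $E_0:=\{0\}$ and $E_n:=\operatorname{span}\{g_i:i\le i_n\}$, and let $P_n$ be the orthogonal projector onto $E_n$. The indices $i_1<i_2<\cdots$ are chosen recursively so that
$$\|P_{n-1}u_i\|\le\frac\sigma{2R}\qquad\text{for all }i>i_n.$$
This is possible because $E_{n-1}$ is finite dimensional and $u_i\to0$ weakly.

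On $E:=\bigcup_nE_n$, let $T$ be the linear map equal to multiplication by $n$ on $E_n\cap E_{n-1}^\perp$. Then $\langle T\cdot,\cdot\rangle$ is an inner product on $E$. Denote its norm by $|\cdot|_T$.

If $i_n<i\le i_{n+1}$, then $u_i\in E_{n+1}$, and therefore
$$Tu_i-nu_i=(T-n)P_{n-1}u_i+(P_{n+1}-P_n)u_i .$$
The right side has norm at most $n\sigma/(2R)+1$. If moreover $c_i(y_k)=\varphi^k(y_k)$, then (5) gives $\langle Tu_i,y_k\rangle\ge n\sigma/2-R$. Fixing an integer $N\ge2R/\sigma$, we obtain
$$i>i_N,\quad c_i(y_k)=\varphi^k(y_k)\quad\Longrightarrow\quad\langle Tg_i,y_k\rangle\ge0.\tag{6}$$

The slope of $l_j$ is $-y_j$. The optimality condition $-y_k\in\partial\varphi^k(y_k)$ thus reads
$$y_k=\sum_{j<k}\theta_jy_j-\sum_{i<k}\mu_ig_i .$$
Here the weights are nonnegative with total sum $1$, and $\mu_i>0$ only if $c_i(y_k)=\varphi^k(y_k)$. By induction, $y_k\in E$.

Let $G:=\max_{i\le i_N}|g_i|_T$. Taking the inner product with $Ty_k$ and using (6), we get
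$$|y_k|_T^2\le|y_k|_T\,\max\{G,|y_0|_T,\dots,|y_{k-1}|_T\}.$$
By induction again, $|y_k|_T\le G$. Hence $\|y_k-P_ny_k\|^2\le G^2/(n+1)$ for all $k$ and $n$. The bounded sequence $\{y_k\}$ is therefore relatively compact, contrary to Lemma 2.3(iii).

**Case (C).** The restriction of $f$ to the affine hull of $C$ is continuous on the relative interior $\operatorname{ri}C$. By Lemmas 2.2 and 2.3(ii),
$$c_i(w)\to-\infty\qquad\text{for every }w\in\operatorname{ri}C.\tag{7}$$
As $c_i$ runs through the pieces of $\varphi^k$, the convex sets
$$D_{i,k}:=\{y\in C:\ c_i(y)+q(y)<v_k\}$$
have empty intersection. By Helly's theorem, this already holds for a set $S_k$ of at most $d+1$ indices.

Pass to a subsequence along which $S_k$ has constant cardinality and, for each $r$, its $r$-th smallest element is constant or tends to infinity. Then
$$S_k=S\cup S_k',\qquad S\text{ fixed},\qquad\min S'_k\to+\infty,\tag{8}$$
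with the convention $\min\emptyset=+\infty$.

Fix $j$ in this subsequence. For $i\in S$ we have $c_i(y_j)+q(y_j)\le v_j<v_\infty$. Since $\operatorname{ri}C$ is dense in $C$, there is $w\in\operatorname{ri}C$ with $c_i(w)+q(w)<v_\infty$ for all $i\in S$. By (7) and (8), $w$ belongs to $\bigcap_{i\in S_k}D_{i,k}$ for large $k$ in the subsequence. This is a contradiction. □

**Corollary 2.5.** *Assume (A), (B) or (C), together with one of the following.*

*(i). $f(y_k)-c_k(y_k)\to0$.*

*(ii). $c_k(y_k)=f^k(y_k)$, where $\{f^k\}$ is an increasing sequence of closed convex functions with supremum $f$.*

*Then $v_k\to\bar v$ and $y_k\to\bar y$ strongly. In cases (A) and (B), if each $c_k$ is exact at $y_k$, then also $\alpha_k\to0$ and $\{g_k\}$ is bounded.*

*Proof.* Take a subsequence along which $\limsup\alpha_k\le0$ and $y_k$ converges weakly to some $y\in C$. Along it, $\liminf c_k(y_k)\ge f(y)$. This follows from the weak lower semicontinuity of $f$ in case (i), and from that of each fixed $f^j$ in case (ii). Thus
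$$\bar v\le f(y)+q(y)\le\liminf\,(v_k+\alpha_k)\le v_\infty,$$
and Lemma 2.3(i) gives the first assertion. For the last one, use $\alpha_k=f(y_k)+q(y_k)-v_k$, the continuity of $f$ at $\bar y$, and the boundedness of $\partial f$ near $\bar y$. □

**Remark 2.6.** Case (B) includes all three rules of [1, Example 3.1]. For them, both conclusions of [1, Proposition 3.2] thus hold for every everywhere finite $f$. In case (C), the function $f$ may be discontinuous and unbounded on compact subsets of $C$. Moreover $d+2$ cuts suffice, since one may keep only $c_k$ and the cuts indexed by $S_k$.

## 3. General and Diagonal Bundle Methods

Let $x_0\in C$, $m\in\,]0,1[$ and $\lambda_n>0$. To pass from $x_{n-1}$ to $x_n$, run the algorithm of section 2 with $x=x_{n-1}$ and $\lambda=\lambda_n$. Set $x_n:=y_k$ for the first $k$ such that
$$f(x_{n-1})-f(y_k)\ge m\,[f(x_{n-1})-\varphi^k(y_k)].\tag{$*$}$$
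In each inner loop we require $f(y_k)-c_k(y_k)\le\eta_k$, where $0\le\eta_k\to0$. Exact cuts qualify. If $\eta_k>0$, a suitable cut exists even where $\partial f(y_k)$ is empty.

**Theorem 3.1.** *Assume that every inner loop satisfies (A), (B) or (C).*

*(i). If the $n$-th inner loop is infinite, then $x_{n-1}$ minimizes $f$ on $C$.*

*(ii). If all inner loops are finite and $\sum\lambda_n=+\infty$, then $f(x_n)\to\inf_Cf$. If moreover $\{\lambda_n\}$ is bounded and the infimum is attained, then $\{x_n\}$ converges weakly to a minimizer.*

*Proof.* (i). The failure of $(*)$ gives, for all $k$,
$$\alpha_k+\eta_k\ge f(y_k)-\varphi^k(y_k)>(1-m)[f(x_{n-1})-\varphi^k(y_k)]\ge(1-m)[f(x_{n-1})-\bar v].$$
By Theorem 2.4, $f(x_{n-1})\le\bar v$. So $x_{n-1}$ is its own proximal point, and it minimizes $f$ on $C$.

(ii). We recall the argument of [1, 5], which needs no Lipschitz continuity. Let $k$ be the last index of the $n$-th loop. From $l_k\le f$ on $C$ we get
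$$\|x_n-z\|^2\le\|x_{n-1}-z\|^2+2\lambda_n\,[f(z)-\varphi^k(x_n)],\qquad z\in C.\tag{9}$$
By $(*)$,
$$0\le\epsilon_n:=f(x_n)-\varphi^k(x_n)\le\frac{1-m}m\,[f(x_{n-1})-f(x_n)].$$
So $\{f(x_n)\}$ decreases. If it tends to $-\infty$, we are done. Otherwise $\sum\epsilon_n<+\infty$, and summing (9) excludes any $z\in C$ with $f(z)<\lim f(x_n)$.

Under the additional assumptions, (9) shows that $\|x_n-z\|$ converges for every minimizer $z$. All weak cluster points are minimizers, and Opial's lemma [3] completes the proof. □

We turn to a diagonal version in which the approximation changes at every oracle call, null steps included. Let $\{f^j\}$ be an increasing sequence of finite continuous convex functions with supremum $f$. Number the oracle calls through the whole run. The $j$-th call returns a linearization of $f^j$ at the current trial point, which is a cut for $f$.

Replace $(*)$ by the test $\alpha_k\le\epsilon_n$, where $\epsilon_n>0$ is now prescribed. Let $j_n$ be the number of the call made at $x_n$. No value of $f$ is ever used.

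**Theorem 3.2.** *Assume that $C\subset\operatorname{dom}f$ and that every inner loop satisfies (A), (B) or (C) for the limit $f$. Assume also that $\epsilon_n\to0$ and $\sum\lambda_n=+\infty$. Then the following hold, whatever the speed of the approximation.*

*(i). Every inner loop is finite.*

*(ii). $\liminf f^{j_n}(x_n)\le\inf_Cf$, with equality if $\inf_Cf^j\to\inf_Cf$.*

*(iii). If $C$ is compact, then $\operatorname{dist}(x_n,\operatorname{Argmin}_Cf)\to0$.*

*Proof.* (i). This follows at once from Theorem 2.4.

(ii). Inequality (9) still holds, and $\varphi^k(x_n)\ge f^{j_n}(x_n)-\epsilon_n$. Summing (9) excludes any $z\in C$ with $f(z)<\liminf f^{j_n}(x_n)$. The case of equality is clear.

(iii). We use a distance argument in the manner of [2]. Let $d_n$ be the distance in question, $f_*:=\min_Cf$, and $\delta>0$. The open sets $\{f^j>f_*+1/j\}$ increase with $j$. They cover the compact set of points of $C$ at distance at least $\delta$ from $\operatorname{Argmin}_Cf$. On that set, therefore, $f^j\ge f_*+2\eta$ for some $\eta>0$ and all large $j$. By (9), for large $n$,
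$$d_n\ge\delta\quad\Longrightarrow\quad d_n^2\le d_{n-1}^2-2\eta\lambda_n .$$
Hence $d_n<\delta$ for some large $n$, and then for all later $n$. □

**Remark 3.3.** Theorem 3.2 does not cover a penalty whose limit is infinite somewhere on $C$. In that case one may freeze the approximation during each inner loop and apply Theorem 2.4 to it. Under rule (A) or (B), each step of the diagonal proximal scheme of [1, section 2] with $\epsilon_n>0$ is then obtained in finitely many oracle calls. This holds for arbitrary everywhere finite approximations, including the two penalties of the introduction.

## 4. Cutting Plane Method

The argument of case (C) also applies to the method of Kelley [9], which has no quadratic term.

**Theorem 4.1.** *Let $X$ have finite dimension $d$, and let $C\subset\operatorname{dom}f$ be compact and convex. Let $c_{-1},c_0,\dots$ be cuts. Let $v_k$ be the minimum of $\max_{i<k}c_i$ on $C$, and $y_k$ its minimizer of least norm. Then*
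$$\liminf_{k\to+\infty}\,[c_k(y_k)-v_k]\le0.$$
*In particular, if $f(y_k)-c_k(y_k)\to0$, then $\lim v_k=\liminf f(y_k)=\min_Cf$.*

*Proof.* The values $v_k$ increase to some $v\le\min_Cf$. Suppose that $c_k(y_k)\ge v+\epsilon$ for some $\epsilon>0$ and all large $k$.

Let $D\subset C$ be a convex set containing $y_k$ for all large $k$, and let $P$ be the projector onto the span of $D-D$. Since $c_k(y_j)\le v$ for $j>k$, we have
$$\|Pg_k\|\,\|y_k-y_j\|\ge\epsilon\qquad\text{for }k\text{ large and }j>k.$$
Every subsequence of $\{y_k\}$ has a Cauchy subsequence, so $\|Pg_k\|\to+\infty$. By Lemma 2.2,
$$c_k(w)\to-\infty\qquad\text{for every }w\in\operatorname{ri}D.\tag{10}$$

If $v_k<v$ for all $k$, take $D=C$. Then (10) is (7), and the proof of case (C), with $q=0$, gives a contradiction.

Otherwise $v_k=v$ for large $k$. Then $y_k$ is the point of least norm in $\{y\in C:c_i(y)\le v,\ i<k\}$. As $c_k(y_k)>v$, the norms $\|y_k\|$ are eventually strictly increasing. The convex sets
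$$\{y\in C:\ \|y\|<\|y_k\|,\ c_i(y)\le v\},\qquad i<k,$$
have empty intersection. By Helly's theorem, so does a subfamily indexed by a set $S_k$ of at most $d+1$ elements.

Extract a subsequence as in (8), and take $D:=\{y\in C:c_i(y)\le v,\ i\in S\}$. This set contains $y_k$ for all large $k$. Fix a large $j$, and choose $w\in\operatorname{ri}D$ so close to $y_j$ that $\|w\|<\|y_{j+1}\|$. By (10), for large $k$ in the subsequence, $w$ lies in all the sets indexed by $S_k$. This is a contradiction.

The last assertion follows from $v_k\le\min_Cf\le f(y_k)$. □

**Remark 4.2.** Ties cannot be broken arbitrarily. Let $f=1$ on the closed unit disc $C$ and $f=+\infty$ elsewhere, and let $c_{-1}=0$. Take $y_k=(\cos2^{-k},\sin2^{-k})$ and $c_k=1+M_k\langle y_k,\cdot-y_k\rangle$, with $M_k$ so large that $c_k(y_j)<0$ for $j>k$. Each $y_k$ minimizes the current model and each $c_k$ is exact at $y_k$, but $v_k=0$ for all $k$.

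## 5. Counterexamples

In each example $\lambda=1$, every $c_k$ with $k\ge0$ is exact at $y_k$, and
$$f(y_k)\ge f(x)>\inf_Cf\qquad\text{for all }k\ge0.\tag{11}$$
Since $f(x)-\varphi^k(y_k)\ge f(x)-\bar v>0$, the test $(*)$ then fails for all $k$ and all $m\in\,]0,1[$. The bundle method remains forever at a point which is not a minimizer.

Case (A) allows arbitrary convex combinations of the current pieces, and case (B) allows old cuts to be recalled. These two freedoms cannot be combined.

**Proposition 5.1.** *There are an everywhere finite continuous convex function $f$ on $X=C=\ell^2$ and a run of the algorithm of section 2 satisfying (11). Each model has at most three pieces, and each piece is a convex combination of linearizations of $f$ taken from the finite initial stock or from earlier oracle calls.*

*Proof.* Let $e,e_0,e_1,\dots$ be an orthonormal basis, and let $x=0$. Choose $\tau_j$ decreasing strictly from $\tau_0=1/2$ to the limit $1/4$. Set
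$$w_j:=e_{j+1}-\tau_je_j,\qquad W\xi:=\sum_{j\ge0}\xi^{(j)}w_j\quad\text{for }\xi=\sum_{j\ge0}\xi^{(j)}e_j .$$
Then $\frac12\|\xi\|\le\|W\xi\|\le\frac32\|\xi\|$.

*The trial points.* Let $\xi_{-1}:=e_0$. Let $\xi_0,\xi_1,\dots$ enumerate, by increasing $j$ and then increasing $t$, the vectors
$$\cos t\;e_j+\sin t\;e_{j+1},\qquad j\ge1,\quad t=\frac{\pi r}{2^{j+3}},\quad r=0,\dots,2^{j+2}-1 .$$
Put $y_k:=W\xi_k$. Then $y_k\to0$ weakly, $\|y_k\|\le3/2$, and
$$\sum_{k\ge0}\|y_{k+1}-y_k\|^2\le\frac94\sum_{j\ge1}\frac{\pi^2}{2^{j+4}}<2 .$$

*The function.* For $k\ge-1$, put $n_k:=-w_{j+1}$ if $\xi_k=e_j$, and $n_k:=W(W^*W)^{-1}\xi_k$ otherwise. In these two cases we have, respectively,
$$\langle n_k,y_i\rangle=\tau_{j+1}\xi_i^{(j)}-\|w_{j+1}\|^2\xi_i^{(j+1)}+\tau_{j+2}\xi_i^{(j+2)},\qquad\langle n_k,y_i\rangle=\langle\xi_k,\xi_i\rangle .$$
The $\xi_i$ are distinct nonnegative unit vectors, each supported on at most two consecutive indices. Hence $\langle n_k,y_i\rangle<\langle n_k,y_k\rangle$ for $i\ne k$. Moreover $\langle n_k,y_k\rangle\ge1/4$, and $n_k\to0$ weakly.

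Since $y_i\to0$ weakly, it follows that $\inf_{i\ne k}\langle n_k,y_k-y_i\rangle>0$. We can thus choose $M_k\ge100$ such that
$$c_k:=2+M_k\langle n_k,\cdot-y_k\rangle\quad\text{satisfies}\quad c_k(y_i)\le-8\ \text{ for all }i\ne k.$$
Define
$$h(y):=(1+\langle e,y\rangle)^2,\qquad f:=\max\Big\{h,\ \sup_{k\ge-1}c_k\Big\}.$$
For each $y$, we have $c_k(y)\le2$ for large $k$. So $f$ is closed, convex and everywhere finite, hence continuous. All the $c_k$ are negative on $\mathbb Re$, so $f=h$ on that line. Thus $f(y_k)=c_k(y_k)=2$, $f(0)=1$ and $f(-e)=0$, which gives (11).

*The models.* Define $v_0:=-6$ and $v_{k+1}:=v_k+\frac12\|y_{k+1}-y_k\|^2$, so that $-6\le v_k\le-5$. Put
$$l_k:=v_k+\tfrac12\|y_k\|^2-\langle y_k,\cdot\rangle,\qquad\varphi^0:=l_0,\qquad\varphi^{k+1}:=\max\{l_k,c_k,l_{k+1}\}.$$
We have $l_k(y_{k+1})=l_{k+1}(y_{k+1})>-8\ge c_k(y_{k+1})$. Hence $\varphi^k\ge l_k$, with equality at $y_k$. So $y_k$, $v_k$ and $l_k$ are those produced by the algorithm.

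It remains to write $l_k$ as a convex combination of cuts known before step $k$. This will also prove that $l_k\le f$. The initial stock consists of $c_{-1}$ and the four linearizations
$$2r(1+\langle e,\cdot\rangle)-r^2,\qquad r=\pm1,\pm3,$$
of $f$ at the points $(r-1)e$. Its convex hull contains every constant in $[-9,-1]$.

The cut at $w_{j-1}$ has the form $c^{(j)}=2-M^{(j)}(\langle w_j,\cdot\rangle+\tau_j)$ with $M^{(j)}\ge100$. Therefore
$$-\langle w_j,\cdot\rangle=c^{(j)}/M^{(j)}+b_j,\qquad0\le b_j\le1/2 .$$
Write $y_k=\cos t\;w_j+\sin t\;w_{j+1}$ with $0\le t<\pi/2$. Since $-6\le l_k(0)\le-3$, we obtain
$$l_k=\mu c^{(j)}+\mu'c^{(j+1)}+b,\qquad\mu=\frac{\cos t}{M^{(j)}},\quad\mu'=\frac{\sin t}{M^{(j+1)}},\quad-6\le b\le-2 .$$
The cut $c^{(j)}$ is known before step $k$, and so is $c^{(j+1)}$ when $t>0$. Finally $\mu+\mu'\le1/50$, so that $b/(1-\mu-\mu')\in[-9,-1]$. This gives the required convex combination. □

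These models satisfy conditions (1)–(3) of [1, section 3]. Proposition 5.1 therefore disproves Theorem 4.2(i) of [1] in its stated generality. The next two propositions show that case (C) extends neither to infinite dimension nor to aggregation.

**Proposition 5.2.** *On $X=\ell^2$, there is a closed convex function $f$, finite on the positive cone $C$, for which the full model, started from an exact cut at $x$, has a run satisfying (11).*

*Proof.* Let $s=(s_0,s_1,\dots)$ be a unit vector with positive coordinates, and let $x:=2s$. Set
$$c_{-1}:=2\langle s,\cdot\rangle,\qquad c_k(y):=c_{-1}(y)+4\big(1-y^{(k)}/s_k\big)\quad(k\ge0),\qquad f:=\sup_{k\ge-1}c_k .$$
Then $f\le c_{-1}+4$ on $C$, $f(x)=c_{-1}(x)=4$ and $f(s)=2$. For $\varphi^k:=\max_{i<k}c_i$,
$$\varphi^k(y)+q(y)=2+\tfrac12\|y\|^2+4\max\big\{0,\ 1-y^{(0)}/s_0,\ \dots,\ 1-y^{(k-1)}/s_{k-1}\big\}.$$
The minimizer is $y_k=(s_0,\dots,s_{k-1},0,\dots)$. Indeed, all the pieces are active there, and the optimality condition holds with weight $s_i^2/4$ on $c_i$ for $0\le i<k$ and the remaining weight on $c_{-1}$. Finally $f(y_k)=c_k(y_k)=c_{-1}(y_k)+4\ge4$. □

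With constraints, the usual aggregate ([8, 12]) is an affine function $a_k\le\varphi^k$ such that $a_k(y_k)=\varphi^k(y_k)$ and $y_k$ minimizes $a_k+q$ on $C$. It satisfies $a_k\ge l_k$ on $C$. The rule $\varphi^{k+1}:=\max\{a_k,c_k\}$ is therefore admissible, and it satisfies (1).

**Proposition 5.3.** *On $X=\mathbb R^2$, there is a closed convex function $f$, finite on the closed unit disc $C$, for which this two-piece rule, started from an exact cut at $x$, has a run satisfying (11).*

*Proof.* Let $x=0$ and $\rho_k:=1+2^{-k}$. Choose unit vectors $y_k$ such that $\delta_k:=\|y_{k+1}-y_k\|$ satisfies $0<\delta_0\le1/4$ and $0<\delta_k\le2^{-k-4}\delta_{k-1}$. Let $y_\infty$ be their limit. Define
$$\beta_k:=\langle\rho_ky_k-\rho_{k+1}y_{k+1},\cdot-y_{k+1}\rangle,\qquad a_0:=-2\langle y_0,\cdot\rangle,\qquad a_{k+1}:=a_k+\beta_k .$$
The slope of $a_k$ is $-\rho_ky_k$, so $y_k$ minimizes $a_k+q$ on $C$. Also
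$$\beta_k(0)=\rho_k\delta_k^2/2-2^{-k-1}\in\,]-2^{-k-1},0[ ,$$
whence $|a_k|\le3$ on $C$.

For a unit vector $y$, with $r:=\|y-y_{k+1}\|$, we have
$$\beta_k(y)=\rho_k\langle y_k-y_{k+1},y-y_{k+1}\rangle-2^{-k-2}r^2\le2\delta_kr-2^{-k-2}r^2.\tag{12}$$
In particular $\delta_k^2\le\beta_k(y_k)\le1$. Put
$$M_k:=12/\beta_k(y_k),\qquad c_k:=a_k+M_k\beta_k,\qquad f:=\max\Big\{a_0,\ \sup_kc_k\Big\}.$$
We use (12) in three ways.

- If $y=y_j$ with $j<k$, then $r\ge\delta_{k-1}/2\ge2^{k+3}\delta_k$, so $\beta_k(y)\le0$.
- If $y=y_j$ with $k<j\le\infty$, then $r\le2\delta_{k+1}\le\delta_k/16$, so $M_k\beta_k(y)\le3/2$.
- If $y\ne y_\infty$ is a fixed unit vector, then $\beta_k(y)\le0$ for large $k$, because $2^k\delta_k\to0$.

It follows that $f$ is finite on the circle, hence on $C$, and that $f(y_k)=c_k(y_k)\ge9$.

Next, $c_k(0)\le a_{k+1}(0)\le a_1(0)<0$, so $f(0)=a_0(0)=0$. For small $t>0$, both $a_0(ty_0)$ and $\sup_kc_k(ty_0)\le(1-t)a_1(0)+tf(y_0)$ are negative. This proves (11).

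Finally, take $\varphi^0:=a_0$. As $M_k\ge1$, the function $a_{k+1}$ is a convex combination of $a_k$ and $c_k$, and these three functions agree at $y_{k+1}$. Hence $y_{k+1}$ is the trial point of $\max\{a_k,c_k\}$, and $a_{k+1}$ is its aggregate. □

**Remark 5.4.** Proposition 5.3 also shows that continuity cannot be weakened to finiteness on $C$ in case (A), even in the plane. On the same problem, Corollary 2.5 and Remark 2.6 give convergence with four cuts and no aggregation.
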